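\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\isdp}{\mathrm{isdp}}

\title{Beyond ternarity: Dimension-free rank-one decompositions\\ for integer semidefinite programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

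\begin{abstract}
Integer semidefinite programming (ISDP) replaces the rank-one constraint of a lifted quadratic problem by integrality of the matrix variable. This is exact for binary and ternary variables, but the matrix decompositions behind that exactness fail for larger entries. We prove that integrality can replace the rank constraint for all bounded integer variables, at a loss that does not depend on the dimension. Every integer positive semidefinite matrix $X$ with entries at most $k$, of any order, is a convex combination of matrices $xx^\top$ with $x$ real and $|x_i|\le \sqrt{22}\,X_{ii}$. It is also a convex combination of such matrices with $x$ integer and $\|x\|_\infty=O(k^{3/2})$. The first bound is optimal up to the constant.

For a quadratic problem with linear equations and variables in $\{-u,\dots,u\}$, every solution of the natural ISDP relaxation therefore yields an integer solution of the equations with no worse objective value and entries $O(u^3)$. For unconstrained problems in $n$ variables with a zero diagonal, the worst-case gap of the relaxation is $\Theta(\min\{u^2,\log n\})$, compared with $\Theta(\log n)$ without integrality. The proofs rest on a dimension-free estimate for the Fisher information matrix of a Gaussian reduced modulo an integral lattice.
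\end{abstract}

\section{Introduction}
A quadratic problem in a vector $x$ becomes linear in the matrix $X=xx^\top$. Semidefinite programming (SDP) keeps the condition that $X$ is positive semidefinite (PSD) and drops the condition that it has rank one. Integer semidefinite programming (ISDP) also keeps the condition that $X$ is integer. A basic question about this approach is how much of the rank constraint is recovered by integrality.

For small entries, all of it is recovered. Letchford and S{\o}rensen~\cite{LS} show that binary PSD matrices are sums of binary rank-one matrices, and de Meijer and Sotirov~\cite{dMS} prove the ternary analogue. De Meijer, Piccialli, Sotirov and Sudoso~\cite{dMPSS} build an exact ISDP formulation of the ternary quadratic problem on these results. They also observe that every ternary PSD matrix is a \emph{convex} combination of matrices $xx^\top$ with $x\in\{0,\pm1\}^n$. That observation is our starting point.

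Much less is known for larger entries. Mordell~\cite{Mor} found an integer PSD matrix of order six, with entries at most two, that is not a sum of integer rank-one PSD matrices. Such exceptional matrices are studied further in~\cite{DMXZ}. D\"ur and Sotirov~\cite{DS} recently gave exact ISDP formulations of general integer quadratic programs by encoding each variable with binary or ternary ones. They leave open how to work with PSD matrices that have general integer entries, and they point to the lack of structural results on these matrices.

If integrality is ignored, the answer depends on the dimension. By a theorem of Nemirovski, Roos and Terlaky~\cite{NRT}, every PSD matrix $X$ of order $n$ is a convex combination of matrices $xx^\top$ with $|x_i|=O(\sqrt{X_{ii}\log n})$. Alon, Makarychev, Makarychev and Naor~\cite{AMMN} show that the logarithm is necessary. For integer matrices with bounded entries, the point-counting theorem of Regev and Stephens-Davidowitz~\cite{RS23} allows one to replace $n$ by a power of the rank, but the resulting bound still grows. We are not aware of any earlier bound that holds for all $k$ and depends only on the largest entry $k$.

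Our methods come from lattice theory and discrepancy theory. Periodic Gaussians are a standard tool for lattices, see e.g.,~\cite{Ban,RS17}, and their logarithmic gradient is used for decoding in~\cite{DRS}. Letwin, Reis and Rothvoss~\cite{LRR} recently obtained a different dimension-free result, a strongly log-concave lift of a flat torus, from which they derive reverse Minkowski bounds. We do not use it here. To pass from real to integer vectors, we adapt the splitting argument of Karingula and Lovett~\cite{KL}, which simplifies the proof of the Koml\'os conjecture by Guo, Fang and Lu~\cite{GFL}.

\subsection*{Main results and outline}
Let $X$ be an integer PSD matrix of order $n$ with diagonal entries at most $k$. Our main results, Theorems~\ref{thm:real} and~\ref{thm:integer}, state that
\begin{align}
X&\in\conv\{xx^\top : x\in\R^n,\ |x_i|\le \sqrt{22}\,X_{ii}\ \text{ for all } i\},\label{eq:main1}\\
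X&\in\conv\{xx^\top : x\in\Z^n,\ |x_i|\le C\sqrt{k}\,X_{ii}\ \text{ for all } i\},\label{eq:main2}
\end{align}
where $C$ is an absolute constant. Neither bound involves the order or the rank of $X$. The constant $\sqrt{22}$ cannot be replaced by a number smaller than one. For integer vectors we do not determine the optimal growth of $\|x\|_\infty$, which lies between $k$ and $Ck^{3/2}$. Both theorems are existence results, and we do not claim a polynomial-time algorithm for the decompositions.

We apply these results to quadratic problems with linear equations and variables in $\{-u,\dots,u\}$. Every feasible matrix of the natural ISDP relaxation is a convex combination of lifted integer points that satisfy the equations exactly and have entries $O(u^3)$ (Theorem~\ref{thm:sandwich}). For unconstrained problems with a zero diagonal, the worst-case gap of the relaxation is $\Theta(\min\{u^2,\log n\})$, and its supremum over $n$ lies between $u^2$ and $22u^2$ (Theorem~\ref{thm:gap}). Thus this relaxation is exact in general only for ternary variables, but its gap on these problems is bounded for every fixed $u$.

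The proof views $X$ as the Gram matrix of generators of a lattice $L$. The score of a Gaussian reduced modulo $L$ always lies in a multiple of the Voronoi cell of $L$, and its covariance is a Fisher information matrix. Integrality of $X$ means that $L$ is contained in its dual. We show that this forces the reduction modulo $L$ to retain at least half of the Fisher information \emph{in every direction}, at one fixed noise level. A differential inequality then shows that almost all of it is retained at a smaller, still fixed, noise level.

Section~\ref{sec:lattices} translates the problem to lattices and gives the lower bound. Section~\ref{sec:fisher} proves the Fisher information estimate, and Section~\ref{sec:decomp} derives the two decompositions. Section~\ref{sec:isdp} treats the ISDP relaxation, and Section~\ref{sec:special} its gap in the unconstrained case.

\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$. The identity matrix is $\I$, the all-ones vector is $\mathbf 1$, and $\mathbf J_r$ is the all-ones matrix of order $r$. The symmetric matrices of order $n$ form the space $\mathcal S^n$ with inner product $\langle A,B\rangle=\tr(AB)$, and $\mathcal S^n_+(\Z)$ is its subset of integer PSD matrices. For $A\in\mathcal S^d$, let $A=A_+-A_-$ be the decomposition into positive and negative parts. Let $\Pi_+$ be the orthogonal projection onto the range of $A_+$, and $\Pi_-=\I-\Pi_+$. The Euclidean norm is $\|\cdot\|$. A full-rank lattice $L\subset\R^d$ has dual lattice and Voronoi cell
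\[
L^*=\{w: w^\top v\in\Z\ \ \forall v\in L\},\qquad
\V(L)=\{g: |g^\top v|\le \tfrac12\|v\|^2\ \ \forall v\in L\}.
\]
It is \emph{integral} if $L\subseteq L^*$. For finite measures, $\mu\wedge\nu$ and $\mu\vee\nu$ denote the minimum and maximum, and $\mu+h$ is the translate of $\mu$ by the vector $h$. The total variation distance $\dtv(\mu,\nu)$ of two probability measures is one minus the mass of $\mu\wedge\nu$.

\section{Integer PSD matrices and related lattices}\label{sec:lattices}
In this section, we recall the ternary decomposition, reduce its generalization to a statement on lattices, and show how large the vectors in a decomposition must be.

\begin{proposition}[\cite{dMS}]\label{prop:ternary}
Every PSD matrix $X\in\{0,\pm1\}^{n\times n}$ can be written as $X=\sum_j x_jx_j^\top$, where the vectors $x_j\in\{0,\pm1\}^n$ have disjoint supports.
\end{proposition}

With independent uniform signs $\varepsilon_j$, the vector $x=\sum_j\varepsilon_jx_j$ is ternary and $\E[xx^\top]=X$. This is the convex decomposition noted in~\cite{dMPSS}.

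Now let $X\in\mathcal S^n_+(\Z)$ have rank $d\ge1$. Write $X=WW^\top$, where $W\in\R^{n\times d}$ has rows $v_1^\top,\dots,v_n^\top$, and put $L=W^\top\Z^n$. All inner products in $L$ are integers, so its nonzero vectors have norm at least one. Hence $L$ is a full-rank integral lattice in $\R^d$, which we call the lattice of $X$.

\begin{lemma}\label{lem:separation}
Let $\kappa>0$ and let $K\subseteq 2\kappa\V(L)$ be closed. Suppose that for every $A\in\mathcal S^d$ there is a $g\in K$ with $g^\top Ag\ge\tr(A)$. Then $X$ is a convex combination of matrices $xx^\top$ with $x\in WK$, and each such $x$ satisfies $|a^\top x|\le\kappa\, a^\top Xa$ for all $a\in\Z^n$.
\end{lemma}
\begin{proof}
The set $\conv\{gg^\top:g\in K\}$ is compact, and no hyperplane strictly separates $\I$ from it. Hence it contains $\I$. Multiplying by $W$ and $W^\top$ gives the decomposition. For $x=Wg$ and $v=W^\top a\in L$, we have $a^\top x=g^\top v$ and $\|v\|^2=a^\top Xa$.
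\end{proof}

A rank-one matrix $xx^\top$ with diagonal at most $k$ has $\|x\|_\infty\le\sqrt k$. The next example shows that decompositions of higher-rank matrices need entries of order $k$.

\begin{proposition}\label{prop:lower}
Let $k,m\in\N$, and let $W$ be the matrix whose rows are all $v\in\Z^m$ with $\|v\|^2\le k$. Then
\begin{equation}\label{eq:omega}
\|Wg\|_\infty^2\ge\omega\|g\|^2\qquad\text{for all } g\in\R^m
\end{equation}
holds with $\omega=k^2/(m+k^2)$, and also with $\omega=m$ if $k=4m$. Every representation of $WW^\top$ as a convex combination of real matrices $xx^\top$ uses a vector with $\|x\|_\infty^2\ge\omega m$.
\end{proposition}
\begin{proof}
Let $T$ be the sum of the $\min\{k,m\}$ largest numbers $|g_i|$. Then $\|Wg\|_\infty\ge T$, and all remaining $|g_i|$ are at most $T/k$. So $\|g\|^2\le T^2+mT^2/k^2$, which gives the first value of $\omega$. If $k=4m$ and $g\ne0$, round the entries of $2\sqrt m\,g/\|g\|$ toward zero. The result $v$ is a row of $W$, and $v^\top g\ge2\sqrt m\|g\|-\|g\|_1\ge\sqrt m\|g\|$.

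Finally, let $WW^\top=\sum_j\lambda_jx_jx_j^\top$ be a convex combination with all $\lambda_j>0$. Each $x_j$ lies in the range of $W$, say $x_j=Wg_j$. Since $W$ has full column rank, $\sum_j\lambda_jg_jg_j^\top=\I$. Taking traces shows that $\|g_j\|^2\ge m$ for some $j$.
\end{proof}

For the first value of $\omega$, we have $\omega m\to k^2$ as $m\to\infty$. Hence no bound on $\|x\|_\infty$ smaller than $k$ is valid in all dimensions.

\section{Fisher information of Gaussians modulo a lattice}\label{sec:fisher}
In this section, we prove that reducing a narrow Gaussian modulo an integral lattice loses little Fisher information in every direction. The first three lemmas hold for any full-rank lattice $L\subset\R^d$.

For $\Sigma\succ0$, let $\gamma_\Sigma$ be the density of $\xi\sim N(0,\Sigma)$. The density of $\xi\bmod L$ on the torus $\R^d/L$, its score and its Fisher information matrix are
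\[
f_\Sigma(y)=\sum_{v\in L}\gamma_\Sigma(y+v),\qquad s_\Sigma=-\nabla\log f_\Sigma,\qquad
F_L(\Sigma)=\E\big[s_\Sigma(\xi)s_\Sigma(\xi)^\top\big].
\]
The function $f_\Sigma$ is positive, even and periodic, and it is smooth in $(\Sigma,y)$. Thus $s_\Sigma$ is odd and has bounded derivatives of all orders. No Fourier coefficient of $f_\Sigma$ vanishes, so $f_\Sigma$ is not constant along any direction, and $F_L(\Sigma)\succ0$.

The following facts are standard. Part (iii) is a form of Stam's inequality~\cite{Stam}, and we follow Blachman's proof~\cite{Bla}.

\begin{lemma}\label{lem:basic}
Let $\Sigma\succ0$ and $D\succeq0$.
\begin{enumerate}
\item[(i)] We have $|s_\Sigma(y)^\top v|\le\frac12v^\top\Sigma^{-1}v$ for all $y\in\R^d$ and $v\in L$.
\item[(ii)] We have $F_{L'}(\Sigma)\preceq F_L(\Sigma)\preceq\Sigma^{-1}$ for every lattice $L'\supseteq L$.
\item[(iii)] We have $F_L(\Sigma+D)^{-1}\succeq F_L(\Sigma)^{-1}+D$.
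\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\psi(y)=\log f_\Sigma(y)+\frac12y^\top\Sigma^{-1}y$ is the logarithm of a sum of exponentials of affine functions, so it is convex. By periodicity of $f_\Sigma$, the inequality $\psi(y+v)-\psi(y)\ge\nabla\psi(y)^\top v$ reads $\frac12v^\top\Sigma^{-1}v\ge-s_\Sigma(y)^\top v$. Apply this to $v$ and $-v$.

(ii) Differentiating the series for $f_\Sigma$ gives
\begin{equation}\label{eq:score}
s_\Sigma(\xi)=\E[\Sigma^{-1}\xi\mid \xi\bmod L].
\end{equation}
Conditional expectation does not increase the second moment matrix, and $\xi\bmod L'$ is a function of $\xi\bmod L$. Both inequalities follow.

(iii) Let $\xi'\sim N(0,D)$ be independent of $\xi$. Put $S=(\xi+\xi')\bmod L$, $s'=s_{\Sigma+D}(S)$ and $F=F_L(\Sigma)$. Differentiating $f_{\Sigma+D}(y)=\E f_\Sigma(y-\xi')$ gives $s'=\E[s_\Sigma(\xi)\mid S]$. Since $\E[\xi'\mid\xi+\xi']=D(\Sigma+D)^{-1}(\xi+\xi')$, equation~\eqref{eq:score} gives $Ds'=\E[\xi'\mid S]$. Therefore
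\[
(F^{-1}+D)s'=\E[F^{-1}s_\Sigma(\xi)+\xi'\mid S].
\]
Comparing second moments yields $(F^{-1}+D)F_L(\Sigma+D)(F^{-1}+D)\preceq F^{-1}+D$, which is the claim.
\end{proof}

For $t>0$, define
\[
P_L(t)=tF_L(t\I),\qquad m_t(y)=\sqrt t\,s_{t\I}(\sqrt t\,y).
\]
Let $G$ denote a standard Gaussian vector in $\R^d$. The map $m_t$ is odd, and its Jacobian $Dm_t$ is symmetric. By Lemma~\ref{lem:basic}, equation~\eqref{eq:score} and Gaussian integration by parts,
\begin{equation}\label{eq:m}
m_t(y)\in t^{-1/2}\V(L),\qquad
\E[m_t(G)m_t(G)^\top]=\E[m_t(G)G^\top]=\E[Dm_t(G)]=P_L(t)\preceq\I.
\end{equation}
The matrix $P_L(t)$ measures the fraction of the Fisher information that survives the reduction. The next lemma shows that its eigenvalues pass from near one to near zero while $t$ changes by a bounded factor.

\begin{lemma}\label{lem:threshold}
Write $P=P_L(t)$, and let $P'$ be its derivative in $t$. Then
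\begin{equation}\label{eq:jacobian}
\E\big[(Dm_t(G))^2\big]=P-tP',
\end{equation}
and the matrix $t^{-2}(P_L(t)^{-1}-\I)$ is nondecreasing in $t$ in the semidefinite order.
\end{lemma}
\begin{proof}
Identity~\eqref{eq:jacobian} is the usual formula for the decay of Fisher information under the heat flow, see e.g.,~\cite{Vil}, and we verify it in matrix form. Fix $h\in\R^d$, and put $f=f_{t\I}$ and $\phi=h^\top\nabla\log f$. From $\partial_tf=\frac12\Delta f$ we get $\partial_t\phi=\frac12\Delta\phi+\nabla\phi^\top\nabla\log f$. Integration by parts on the torus gives
\[
\frac{d}{dt}\int\phi^2f=\int\big(f\phi\,\Delta\phi+2\phi\,\nabla\phi^\top\nabla f\big)-\int\phi\,\nabla\phi^\top\nabla f=-\int\|\nabla\phi\|^2f.
\]
The left-hand side equals $h^\top(P/t)'h$, and the right-hand side equals $-t^{-2}\,\E\|Dm_t(G)h\|^2$. This proves~\eqref{eq:jacobian}.

Next, expand $H=h^\top m_t$ as $\sum_jH_j$, where $H_j$ is its Hermite component of degree $j$. Only odd degrees occur, because $H$ is odd. By~\eqref{eq:m}, we have $\E H^2=h^\top Ph$ and $\E H_1^2=\|Ph\|^2$. Hence
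\[
h^\top(P-tP')h=\E\|\nabla H\|^2=\sum_jj\,\E H_j^2\ge3\,\E H^2-2\,\E H_1^2=h^\top(3P-2P^2)h.
\]
Thus $-tP'\succeq2(P-P^2)$. For $N=P^{-1}-\I$, this gives $tN'=P^{-1}(-tP')P^{-1}\succeq2N$, that is, $(t^{-2}N)'\succeq0$.
\end{proof}

It remains to locate this transition. We do so by comparing a lattice with its dual. The two identities in the proof are classical, see~\cite{Ban,RS17}.

\begin{lemma}\label{lem:duality}
Let $t_0=1/(8\pi)$. Then $P_L(t_0)+P_{L^*}(t_0)\succeq\I$.
\end{lemma}
\begin{proof}
Define
\[
R_L=\frac{\sum_{v\in L}e^{-\pi\|v\|^2}vv^\top}{\sum_{v\in L}e^{-\pi\|v\|^2}}.
\]
By Poisson summation, $\sum_{v\in L}e^{-\pi\|y+v\|^2}$ is proportional to $\sum_{w\in L^*}e^{-\pi\|w\|^2}e^{2\pi\mathrm{i}w^\top y}$. On each side, divide the Hessian at $y=0$ by the value at $y=0$. This gives $4\pi^2R_L-2\pi\I=-4\pi^2R_{L^*}$, or
\begin{equation}\label{eq:poisson}
2\pi(R_L+R_{L^*})=\I.
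\end{equation}

Let $\theta(y)=\sum_{v\in L}e^{-2\pi\|y+v\|^2}$, and consider the density $q=\theta^2/\int\theta^2$ on the torus. The Fourier coefficient of $\theta$ at $w\in L^*$ is proportional to $e^{-\pi\|w\|^2/2}$. By Parseval's identity, the Fisher information matrix of $q$ is
\[
\int\frac{\nabla q\nabla q^\top}{q}=\frac{4\int\nabla\theta\nabla\theta^\top}{\int\theta^2}=16\pi^2R_{L^*}.
\]
On the other hand, the parallelogram law gives
\[
\theta(y)^2=\sum_{v'\in L}e^{-\pi\|v'\|^2}\sum_{v\in L}e^{-4\pi\|y+v'/2+v\|^2}.
\]
So $q=\sum_j\lambda_jq_j$ is a mixture of translates $q_j$ of $f_{t_0\I}$. By the Cauchy--Schwarz inequality, $(h^\top\nabla q)^2/q\le\sum_j\lambda_j(h^\top\nabla q_j)^2/q_j$ for every $h$. Integrating, we obtain $16\pi^2R_{L^*}\preceq F_L(t_0\I)$, that is, $P_L(t_0)\succeq2\pi R_{L^*}$. The same argument for $L^*$ gives $P_{L^*}(t_0)\succeq2\pi R_L$. Add the two inequalities and use~\eqref{eq:poisson}.
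\end{proof}

Integrality enters in the following theorem, which is the basis of both decompositions.

\begin{theorem}\label{thm:fisher}
Let $L$ be an integral lattice, $0<t\le1/(8\pi)$ and $0\prec\Sigma\preceq t\I$. Then
\[
\big(\Sigma+(8\pi t)^2t\,\I\big)^{-1}\preceq F_L(\Sigma)\preceq\Sigma^{-1}.
\]
In particular, $\I-P_L(t)\preceq(8\pi t)^2\,\I$.
\end{theorem}
\begin{proof}
Since $L\subseteq L^*$, Lemma~\ref{lem:basic}(ii) gives $P_L(t_0)\succeq P_{L^*}(t_0)$. Hence $P_L(t_0)\succeq\frac12\I$ by Lemma~\ref{lem:duality}, that is, $P_L(t_0)^{-1}-\I\preceq\I$. Lemma~\ref{lem:threshold} now gives $P_L(t)^{-1}-\I\preceq(8\pi t)^2\I$. This implies the last assertion, because $\I-P\preceq P^{-1}-\I$ for $P\succ0$. By Lemma~\ref{lem:basic}(iii) with $D=t\I-\Sigma$,
\[
F_L(\Sigma)^{-1}-\Sigma\preceq F_L(t\I)^{-1}-t\I\preceq(8\pi t)^2t\,\I.
\]
This is the lower bound on $F_L(\Sigma)$. The upper bound is Lemma~\ref{lem:basic}(ii).
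\end{proof}

\section{Rank-one decompositions of integer PSD matrices}\label{sec:decomp}
In this section, we prove~\eqref{eq:main1} and~\eqref{eq:main2}. We bound $a^\top x$ for all integer vectors $a$, and the entrywise bounds are the case where $a$ is a unit vector. We assume $X\ne0$ throughout, since the other case is trivial.

\subsection{Decomposition with real vectors}
To meet the condition of Lemma~\ref{lem:separation}, we adapt the covariance $\Sigma$ to the separating matrix $A$.

\begin{theorem}\label{thm:real}
Every $X\in\mathcal S^n_+(\Z)$ is a convex combination of matrices $xx^\top$, where $x\in\R^n$ and
\[
|a^\top x|\le\sqrt{22}\;a^\top Xa\qquad\text{for all } a\in\Z^n.
\]
\end{theorem}
\begin{proof}
Let $L$ be the lattice of $X$, and let $A\in\mathcal S^d$. Choose $t$ with $(8\pi t)^2=1/5$, and put
\[
\Sigma=\tfrac45t\,\Pi_++t\,\Pi_-,\qquad g=\sqrt t\,s_\Sigma(\xi),\qquad\xi\sim N(0,\Sigma).
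\]
By Theorem~\ref{thm:fisher},
\[
\Pi_++\tfrac56\Pi_-\preceq\E[gg^\top]\preceq\tfrac54\Pi_++\Pi_-.
\]
Therefore $\E[g^\top A_+g]\ge\tr(A_+)$ and $\E[g^\top A_-g]\le\tr(A_-)$. So some realization of $g$ satisfies $g^\top Ag\ge\tr(A)$. By Lemma~\ref{lem:basic}(i), every realization satisfies $|g^\top v|\le\frac58t^{-1/2}\|v\|^2$ for all $v\in L$. Since $\frac{25}{64t}=\frac{25\pi\sqrt5}{8}<22$, Lemma~\ref{lem:separation} applies with $\kappa=\sqrt{22}$ and $K=2\kappa\V(L)$.
\end{proof}

\subsection{Decomposition with integer vectors}
To obtain integer vectors, we round $g$ to a lattice point. The error must lie in a multiple of $\V(L)$, and it must also be small for the quadratic form $A_++A_-$. Rounding to the nearest lattice point guarantees only the first property. We obtain both from a distribution on a multiple of the Voronoi cell that is nearly invariant under short translations.

\begin{proposition}\label{prop:smooth}
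For every integral lattice $L\subset\R^d$, there is a symmetric random vector $Z\in34\,\V(L)$ such that $\E[ZZ^\top]\preceq\frac43\I$ and $\dtv(Z,Z+h)\le\|h\|$ for all $h\in\R^d$.
\end{proposition}
\begin{proof}
Choose $\tau$ with $(8\pi\tau)^2=1/32$. For $j=0,1,\dots$, let $t_j$ be uniform on $[\tau/2,\tau]$ and let $G_j$ be standard Gaussian, all independent. Define
\[
Z=\sum_{j\ge0}2^{-j}m_{t_j}(G_j),\qquad\Gamma_j=\I-Dm_{t_j}(G_j).
\]
The summands of $Z$ are independent and symmetric, and $\sqrt{2/\tau}<17$. The claims on the support and the second moment thus follow from~\eqref{eq:m}.

By~\eqref{eq:m} and~\eqref{eq:jacobian}, we have $\E[(\I-Dm_t(G))^2]=\I-P-tP'$, which is the derivative of $t(\I-P_L(t))$. Averaging over $t$, and using $P_L(\tau/2)\preceq\I$ and Theorem~\ref{thm:fisher}, we get
\[
\E[\Gamma_j^2]\preceq2(\I-P_L(\tau))\preceq\tfrac1{16}\I.
\]
Put $h_0=h$ and $h_{j+1}=\Gamma_jh_j$. The vector $h_j$ depends only on the variables with index below $j$, so $\E\|h_j\|^2\le16^{-j}\|h\|^2$.

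Let $\phi$ be smooth and compactly supported with $|\phi|\le1$. Gaussian integration by parts in $G_j$, with all other variables fixed, gives
\[
2^j\,\E[\phi(Z)\,G_j^\top h_j]=\E[\nabla\phi(Z)^\top(\I-\Gamma_j)h_j]=\E[\nabla\phi(Z)^\top(h_j-h_{j+1})].
\]
The left-hand side has absolute value at most $2^j(\E\|h_j\|^2)^{1/2}\le2^{-j}\|h\|$. The right-hand sides telescope, and $\E\|h_j\|\to0$. Hence $|\E[\nabla\phi(Z)^\top h]|\le2\|h\|$. Applying this to $\phi(\cdot+\alpha h)$ and integrating over $\alpha\in[0,1]$ yields $|\E\phi(Z+h)-\E\phi(Z)|\le2\|h\|$. The supremum of the left-hand side over $\phi$ is $2\,\dtv(Z,Z+h)$.
\end{proof}

The next lemma is a variant of~\cite[Lemma 1.4]{KL}, with residue classes in place of signs. The argument is due to Karingula and Lovett, and we include it for completeness.

\begin{lemma}\label{lem:split}
Let $\mu$ be a compactly supported probability measure on $\R^m$ with mean $\bar\mu$. Let $b_1,\dots,b_r\in\R^m$ satisfy $\dtv(\mu,\mu+4b_i)\le\frac12$ for all $i\in[r]$. Then for every $\alpha\in\R^r$ there is an $\alpha'\in\alpha+\Z^r$ with $\bar\mu+\sum_i\alpha_i'b_i\in\conv(\supp\,\mu)$.
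\end{lemma}
\begin{proof}
We use induction on $r$, for all $m$ simultaneously. The case $r=0$ is clear. For $r\ge1$, let $\mu^\pm=\mu\pm2b_r$, and define on $\R^{m+1}$ the probability measure
\[
\nu=\tfrac12(\mu^+\vee\mu^-)\otimes\delta_0+\tfrac12(\mu^+\wedge\mu^-)\otimes\delta_1.
\]
Its mean is $(\bar\mu,\rho)$ with $\rho=\frac12(1-\dtv(\mu^+,\mu^-))\ge\frac14$. On finite measures, the map $\mu\mapsto\nu$ is monotone, preserves mass and commutes with translations. Applying it to $\mu\wedge(\mu+h)$ shows that $\dtv(\nu,\nu+(h,0))\le\dtv(\mu,\mu+h)$ for all $h$.

The induction hypothesis therefore applies to $\nu$ and the vectors $(b_i,0)$, $i<r$. It gives $z=\bar\mu+\sum_{i<r}\alpha'_ib_i$ such that $(z,\rho)$ is a convex combination of points $(z_l,\varepsilon_l)\in\supp\,\nu$. If $\varepsilon_l=0$, at least one of the points $z_l\pm2b_r$ lies in $\supp\,\mu$, and we replace $z_l$ by it. If $\varepsilon_l=1$, both do, and we may replace $z_l$ by any point between them. The points with $\varepsilon_l=1$ have total weight $\rho$. Hence $z+\alpha'_rb_r\in\conv(\supp\,\mu)$ for all $\alpha'_r$ in a closed interval of length $4\rho\ge1$. This interval meets $\alpha_r+\Z$.
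\end{proof}

\begin{lemma}\label{lem:round}
Let $L\subset\R^d$ be integral, and let $b_1,\dots,b_r$ be vectors of norm at most $\beta$ that span $\R^d$. For every $g\in\R^d$ and $B\succeq0$ there is a vector $e$ such that
\[
g+e\in\textstyle\sum_i\Z b_i,\qquad e\in544\,\beta\,\V(L),\qquad e^\top Be\le2816\,\beta^2\,\tr(B).
\]
\end{lemma}
\begin{proof}
Take $Z$ from Proposition~\ref{prop:smooth}. By Markov's inequality, the event $Z^\top BZ\le11\,\tr(B)$ has probability at least $7/8$. Let $\mu$ be the law of $16\beta Z$ conditioned on this event. Then $\mu$ has mean zero, and it is within distance $1/8$ of the law of $16\beta Z$. Thus
\[
\dtv(\mu,\mu+4b_i)\le\tfrac18+\tfrac14+\tfrac18=\tfrac12.
\]
Write $-g=\sum_i\alpha_ib_i$, and let $e=\sum_i\alpha'_ib_i$ be given by Lemma~\ref{lem:split}. Then $g+e\in\sum_i\Z b_i$. The other two conditions define a closed convex set that contains $\supp\,\mu$, so $e$ satisfies them as well.
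\end{proof}

We can now prove the integer decomposition. We have not optimized the constant.

\begin{theorem}\label{thm:integer}
Let $X\in\mathcal S^n_+(\Z)$ satisfy $\diag(X)\le k\mathbf 1$, where $k\in\N$. Then $X$ is a convex combination of matrices $xx^\top$, where each $x$ is an integer combination of the columns of $X$ and
\[
|a^\top x|\le6400\sqrt k\;a^\top Xa\qquad\text{for all } a\in\Z^n.
\]
In particular, $x\in\Z^n$ and $\|x\|_\infty\le6400\,k^{3/2}$.
\end{theorem}
\begin{proof}
Let $L$ be the lattice of $X$, and put $\beta=\sqrt k\ge1$. Since $WL=X\Z^n$, it suffices to verify the condition of Lemma~\ref{lem:separation} for $\kappa=6400\beta$ and $K=L\cap2\kappa\V(L)$.

Let $A\in\mathcal S^d$. If $\tr(A)\le0$, the point $0\in K$ suffices. So assume $\tr(A_-)<\tr(A_+)$. Let $t=1/(32\pi)$, so that $(8\pi t)^2=1/16$, and put
\[
\Sigma=\tfrac1{16}t\,\Pi_++t\,\Pi_-,\qquad\sigma=76\beta,\qquad g=\sigma\sqrt t\,s_\Sigma(\xi),\qquad\xi\sim N(0,\Sigma).
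\]
Theorem~\ref{thm:fisher} gives $\E[g^\top A_+g]\ge8\sigma^2\,\tr(A_+)$ and $\E[g^\top A_-g]\le\sigma^2\,\tr(A_-)$. We may therefore fix a realization with
\[
\tfrac12g^\top A_+g-2g^\top A_-g\ge2\sigma^2\,\tr(A_+).
\]

Apply Lemma~\ref{lem:round} to $g$, the generators $b_i=v_i$ and $B=A_++A_-$, and put $z=g+e\in L$. For any PSD matrix $M$, we have
\[
\tfrac12g^\top Mg-e^\top Me\le z^\top Mz\le2g^\top Mg+2e^\top Me.
\]
We use the first inequality for $A_+$ and the second for $A_-$. Since $\tr(B)\le2\,\tr(A_+)$, this gives
\[
z^\top Az\ge2\sigma^2\,\tr(A_+)-2e^\top Be\ge(2\cdot76^2-4\cdot2816)\beta^2\,\tr(A_+)\ge\tr(A).
\]
Finally, Lemma~\ref{lem:basic}(i) and Lemma~\ref{lem:round} give, for all $v\in L$,
\[
|z^\top v|\le\big(8\sigma\sqrt{32\pi}+272\beta\big)\|v\|^2\le6400\beta\|v\|^2.
\]
Thus $z\in K$.
\end{proof}

\begin{remark}
If $X$ is nonsingular, one may take for $b_1,\dots,b_n$ the basis dual to $v_1,\dots,v_n$, for which $\|b_i\|^2=(X^{-1})_{ii}$. Then $z\in L^*$, and $x=Wz$ is still integer. Hence~\eqref{eq:main2} also holds with $\sqrt k$ replaced by $\max\{1,\max_i(X^{-1})_{ii}^{1/2}\}$. We do not know whether the factor $\sqrt k$ in~\eqref{eq:main2} can be removed in general.
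\end{remark}

\section{ISDP relaxation of the bounded integer quadratic problem}\label{sec:isdp}
In this section, we apply the decompositions to quadratic problems with general bounded integer variables.

Let $Q\in\mathcal S^n$, $c\in\R^n$, $u\in\N$, and let $a_i\in\R^n$ and $b_i\in\R$ for $i\in[p]$. We consider
\begin{equation}\label{eq:iqp}
\opt(u)=\min\big\{x^\top Qx+c^\top x\ :\ a_i^\top x=b_i\ \ \forall i\in[p],\ \ x\in\{-u,\dots,u\}^n\big\}.
\end{equation}
We lift the problem, include the squared equations as in~\cite{dMPSS}, and replace the rank constraint by integrality. This gives the relaxation
\begin{equation}\label{eq:isdp}
\begin{aligned}
\isdp(u)=\min\quad&\langle Q,X\rangle+c^\top x\\
\text{s.t.}\quad&a_i^\top x=b_i,\quad\langle a_ia_i^\top,X\rangle=b_i^2\qquad\forall i\in[p]\\
&\diag(X)\le u^2\mathbf 1,\qquad Y=\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\in\mathcal S^{n+1}_+(\Z).
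\end{aligned}
\end{equation}
Apart from semidefiniteness and integrality, all constraints of~\eqref{eq:isdp} are linear. Its matrix variable has order $n+1$ for every $u$.

\begin{theorem}\label{thm:sandwich}
Let $U=u+6400u^3$. Every feasible matrix $Y$ of~\eqref{eq:isdp} is a convex combination of matrices $\binom1z\binom1z^{\!\top}$, where $z\in\{-U,\dots,U\}^n$ and $a_i^\top z=b_i$ for all $i\in[p]$. Consequently, for all $n$ and all data,
\[
\opt(U)\le\isdp(u)\le\opt(u).
\]
\end{theorem}
\begin{proof}
The Schur complement $X'=X-xx^\top$ is integer and PSD, and its diagonal is at most $u^2$. Moreover, $\|x\|_\infty\le u$. By Theorem~\ref{thm:integer}, we can write $X'$ as a convex combination $\sum_j\lambda_jw_jw_j^\top$ with $\lambda_j>0$, $w_j\in\Z^n$ and $\|w_j\|_\infty\le6400u^3$. The constraints give $a_i^\top X'a_i=0$, so $a_i^\top w_j=0$ for all $i$ and $j$. Assigning weight $\lambda_j/2$ to each of the two points $z=x\pm w_j$ yields the decomposition of $Y$.

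The objective of~\eqref{eq:isdp} is linear in $Y$, so one of these points has objective value at most that of $Y$. This proves the first inequality. The second holds because~\eqref{eq:isdp} is a relaxation of~\eqref{eq:iqp}.
\end{proof}

Let $\mathrm{IQ}^u_n$ be the convex hull of the lifted points of $\{-u,\dots,u\}^n$, see~\cite{Let,dMPSS}. For $p=0$, the theorem places the convex hull of the feasible set of~\eqref{eq:isdp} between $\mathrm{IQ}^u_n$ and $\mathrm{IQ}^U_n$. By Proposition~\ref{prop:lower}, no $U<u^2$ has this property for all $n$.

\begin{remark}
For $u=1$ one can take $U=1$. Indeed, $X'$ is then ternary, and its $i$th row vanishes whenever $x_i\ne0$, so Proposition~\ref{prop:ternary} produces ternary points $x\pm w_j$. This recovers the exactness in the ternary case from~\cite{dMPSS}.
\end{remark}

\begin{remark}
Without integrality of $Y$, no bound $U$ depending only on $u$ exists, even for $n=2$. Consider minimizing $-x_1^2$ subject to $x_1=Mx_2$, where $M\in\N$. The continuous version of~\eqref{eq:isdp} has value $-u^2$, while $\opt(U)=0$ for all $U<M$.
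\end{remark}

\section{The unconstrained case}\label{sec:special}
In this section, we take $p=0$ and $\diag(Q)\le0$. For $u=1$, this is the case that reduces to the max-cut problem in~\cite{dMPSS}. The objective is concave in each variable, so $\opt(u)$ is also its minimum over the box $[-u,u]^n$. We can therefore scale the vectors of Theorem~\ref{thm:real} back into the box.

For $n\ge2$, let $\mathrm{gap}(n,u)$ be the supremum of $\isdp(u)/\opt(u)$ over all nonzero $Q\in\mathcal S^n$ with $\diag(Q)=0$, where $c=0$. Both values are negative, so the ratio is at least one. The corresponding quantity for the continuous relaxation is known.

\begin{proposition}[\cite{NRT,CW,AMMN}]\label{prop:known}
If integrality is dropped from~\eqref{eq:isdp}, the supremum above is $\Theta(\log n)$, independently of $u$.
\end{proposition}

With integrality, the gap stops growing once $\log n$ is of order $u^2$.

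\begin{theorem}\label{thm:gap}
If $p=0$ and $\diag(Q)\le0$, then for every $c$,
\[
22u^2\,\opt(u)\le\isdp(u)\le\opt(u)\le0.
\]
Moreover, $u^2\le\sup_n\mathrm{gap}(n,u)\le22u^2$, and $\mathrm{gap}(n,u)=\Theta(\min\{u^2,\log n\})$ with absolute implied constants.
\end{theorem}
\begin{proof}
Let $Y$ be feasible, and put $\kappa=\sqrt{22}$. By Theorem~\ref{thm:real} applied to $Y$, its objective value is an average of numbers $w^\top Qw+w_0c^\top w$ with $|w_0|\le\kappa$ and $\|w\|_\infty\le\kappa u^2$. Put $z=w/(\kappa u)\in[-u,u]^n$. Then
\[
w^\top Qw+w_0c^\top w\ge\kappa^2u^2\big(z^\top Qz-|c^\top z|\big)\ge22u^2\,\opt(u),
\]
since both $z$ and $-z$ lie in the box. This proves the first assertion. Together with Proposition~\ref{prop:known}, it gives the upper bounds on the gap.

For the lower bounds, we reward a subspace and penalize its complement, as is done for the continuous relaxation in~\cite{KO}. Let $k\le u^2$, and take $W\in\Z^{N\times m}$ and $\omega$ from Proposition~\ref{prop:lower}. Let $W^\dagger$ be the pseudoinverse of $W$, and put $\Pi=\I-WW^\dagger$. For $\delta>0$, define
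\[
Q_0=\lambda\Pi-(W^\dagger)^\top W^\dagger,\qquad\lambda=(1+1/\delta)/\omega.
\]
Then $\langle Q_0,WW^\top\rangle=-m$. For $y\in[-1,1]^N$, inequality~\eqref{eq:omega} with $g=W^\dagger y$ gives
\[
\omega\|W^\dagger y\|^2\le\|y-\Pi y\|_\infty^2\le(1+\|\Pi y\|)^2\le1+\delta+(1+1/\delta)\|\Pi y\|^2.
\]
Hence $y^\top Q_0y\ge-(1+\delta)/\omega$.

To remove the diagonal, we replace each variable by the average of $r$ copies. Let $Q$ be obtained from $r^{-2}Q_0\otimes\mathbf J_r$ by setting its diagonal to zero. The rows of $W$ include the unit vectors, so $W^\top W\succeq\I$. The deleted entries therefore have total absolute value at most $\eta=(\lambda N+m)/r$. It follows that
\[
\opt(u)\ge-u^2\Big(\frac{1+\delta}{\omega}+\eta\Big),\qquad\langle Q,WW^\top\otimes\mathbf J_r\rangle\le-m+k\eta.
\]
The pair $x=0$, $X=\lfloor u^2/k\rfloor\,WW^\top\otimes\mathbf J_r$ is feasible for~\eqref{eq:isdp}. If $k\eta<m$, we conclude that
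\begin{equation}\label{eq:gaplower}
\mathrm{gap}(Nr,u)\ge\frac{\lfloor u^2/k\rfloor}{u^2}\cdot\frac{m-k\eta}{(1+\delta)/\omega+\eta}.
\end{equation}

First take $k=u^2$ and $\omega=k^2/(m+k^2)$. Let $r\to\infty$, then $\delta\to0$, and then $m\to\infty$. The right-hand side of~\eqref{eq:gaplower} tends to $u^2$.

Next take $k=4m\le u^2$, $\omega=m$, $\delta=1$ and $r=8(2N+m^2)$, so that $\eta=1/(8m)$. The right-hand side of~\eqref{eq:gaplower} is then at least $\frac1{8m}\cdot\frac{m/2}{3/m}=\frac m{48}$. Furthermore,
\[
N\le e^{4m}\sum_{v\in\Z^m}e^{-\|v\|^2}\le(2e^4)^m,
\]
so $Nr=2^{O(m)}$. The gap is nondecreasing in $n$, since $Q$ can be padded with zeros. Thus, if $\min\{u^2,\log n\}$ exceeds a suitable absolute constant, we can choose $m$ proportional to it. Otherwise the bound $\mathrm{gap}(n,u)\ge1$ suffices.
\end{proof}

\end{document}
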